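\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\re}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\V}{\mathcal V}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\VIP}{VIP}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\triu}{triu}
\DeclareMathOperator{\diag}{diag}

\title[Linear convergence with the memory of a direct method]{Linear convergence with the memory of a direct method for monotone variational inequalities in fixed dimension}
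\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Direct methods for variational inequalities store a few vectors, but their known rates for general monotone operators are sublinear. Cutting-plane methods converge linearly, but store a matrix. We show that, in fixed dimension and at high accuracy, linear convergence is possible with the memory of a few vectors. Let $C$ be a closed convex subset of the unit ball of $\re^n$ that contains a known ball of radius $r$, and let $F$ be monotone and bounded by one on $C$. An oracle returns either a value of $F$ or a separating halfspace, and repeats its answer when a query is repeated. With $\ell=\log(1/(r\varepsilon))$, we find a feasible point with Minty gap at most $\varepsilon$ using $O(n\ell)+n^{O(1)}$ bits and $n^{O(n)}\ell$ oracle calls. More generally, for $1\le p\le n$, it suffices to use $O(n^2\ell/p)+n^{O(1)}$ bits and $n^{O(p)}\ell$ calls. The corresponding bound for recursive cutting planes in convex minimization grows like $\ell^p$. We assume no continuity, strong monotonicity or error bound. The method follows a central path of inscribed cross-polytopes, whose shapes are recomputed from the oracle instead of being stored.
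\end{abstract}

\maketitle

\section{Introduction}

\subsection{Variational inequalities}

Given a closed convex set $C\subset\re^n$ and a map $F:C\to\re^n$, the problem $\VIP(F,C)$ asks for $x^*\in C$ with $\scal{F(x^*)}{z-x^*}\ge0$ for every $z\in C$. We consider maps that are \emph{monotone on $C$}, meaning that $\scal{F(y)-F(z)}{y-z}\ge0$ for all $y,z\in C$. This class covers convex minimization, convex-concave saddle point problems and fixed point problems for nonexpansive maps \cite{FP}. The accuracy of $x\in C$ is measured by the \emph{Minty gap}
\[
\gap(x)=\sup_{z\in C}\scal{F(z)}{x-z}.
\]
When $F$ is monotone and continuous, the gap vanishes exactly at the solutions. Throughout, $\|\cdot\|$ is the Euclidean or the operator norm, $\ball(x,s)$ is a closed ball, and logarithms are in base two.

\subsection{Direct methods with separating halfspaces}

Fukushima \cite{Fuk} proposed to replace the projection onto $C$, in the projected gradient iteration, by a projection onto a halfspace containing $C$. His analysis concerns strongly monotone operators. Bello Cruz and Iusem treated paramonotone operators \cite{BI10} and, using averaging and a Slater point, monotone ones \cite{BI12}. Behling, Bello-Cruz, Iusem, Liu and Santos \cite{BBILS} combined these schemes with circumcenter steps for intersections of convex sets. They report large gains in practice, and leave convergence rates as a topic for further work. Their paper is our starting point.

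All these methods keep a fixed number of vectors in memory. They also use vanishing stepsizes, so they do not in general converge linearly, even for $F(x)=x$ on an interval. Recent guarantees for related methods are sublinear as well. D\'iaz Mill\'an \cite{DM} obtains best-iterate estimates of order $k^{-1/2}$ with projections onto three halfspaces. Yao, Jolaoso, Shehu and Yao \cite{YJSY} obtain the order $k^{-1}$ for strongly monotone operators and linearized smooth constraints. With exact projections, linear convergence is classical under Lipschitz continuity and an error bound \cite{Tseng}.

We ask whether slow convergence is forced by the resources that direct methods use. Can values of $F$, separating halfspaces and the memory of a few vectors give linear convergence when $F$ is merely monotone?

\subsection{Cutting planes and memory}\label{ss.model}

The ellipsoid method uses the same information and reduces the gap linearly, at a rate depending on $n$ \cite{Luthi,NOR}. However, it stores about $n^2$ numbers with about $\log(1/\varepsilon)$ bits each.

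To make the question precise we count bits, in the model of Woodworth and Srebro \cite{WS}. The state of an algorithm is a string of a given number of bits. Each query is a function of the state, the next state is a function of the state and the answer, and the output is a function of the final state. A few vectors at precision $\varepsilon^{O(1)}$ occupy $O(n\log(1/\varepsilon))$ bits.

The closest earlier result is due to Blanchard, Zhang and Jaillet \cite{BZJ}. For convex feasibility and Lipschitz convex minimization at high accuracy, and for $1\le p\le n$, their recursive cutting-plane method uses
\begin{equation}\label{eq.BZJ}
O\Big(\frac{n^2}{p}\log\frac1\varepsilon\Big)\ \text{bits}\qquad\text{and}\qquad \Big(O\Big(\frac np\log\frac1\varepsilon\Big)\Big)^p\ \text{oracle calls}.
\end{equation}
Thus a saving in memory by a factor $p$ raises the logarithm to the power $p$. Lower bounds for convex minimization show that saving memory costs oracle calls when $1/\varepsilon$ is polynomial in $n$ \cite{MSSV,BZJlow}. Stronger trade-offs are known for finding a point in a convex body from a separation oracle \cite{Bla,YB}.

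\subsection{Our contributions and assumptions}

We remove the exponent $p$ from the logarithm, for the whole class of bounded monotone operators.

\begin{assumption}\label{a.data}
The set $C$ is closed and convex, and $\ball(0,r)\subset C\subset\ball(0,1)$ for a known $r\in(0,1/2]$. The map $F:C\to\re^n$ is monotone on $C$, and $\|F(y)\|\le1$ for all $y\in C$.
\end{assumption}

\begin{assumption}\label{a.oracle}
At $y\in\re^n$, the oracle reports whether $y\in C$ and returns a vector $\mathcal O(y)$. If $y\in C$, then $\mathcal O(y)=F(y)$. Otherwise $\mathcal O(y)$ is a unit vector with $\scal{\mathcal O(y)}{z-y}\le0$ for all $z\in C$. Repeating a query gives the same answer.
\end{assumption}

The center $0$ and the two bounds equal to $1$ are normalizations. The map $F$ may be any fixed selection of a bounded point-to-set monotone operator. It is never evaluated outside $C$, and nothing is required of the depth of the cuts.

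\begin{theorem}\label{thm.main}
Let $n\ge2$, $p\in\{1,\dots,n\}$, $\varepsilon\in(0,1/2]$ and $\ell=\log(1/(r\varepsilon))$. Under Assumptions \ref{a.data} and \ref{a.oracle}, a deterministic algorithm finds $\bar x\in C$ with $\gap(\bar x)\le\varepsilon$ using
\[
O\Big(\frac{n^2}{p}\,\ell\Big)+n^{O(1)}\ \text{bits of memory}\qquad\text{and}\qquad n^{O(p)}\,\ell\ \text{oracle calls}.
\]
The implied constants are absolute. Moreover, $\bar x=\sum_j\omega_jy^j$ is a convex combination of points of $C$ such that
\begin{equation}\label{eq.cert}
\sum_j\omega_j\scal{F(y^j)}{y^j-z}\le\varepsilon\qquad\text{for all }z\in C.
\end{equation}
\end{theorem}

For $p=n$, the memory is $O(n\ell)$ as soon as $\ell$ exceeds a fixed power of $n$. If also $r\ge\varepsilon$, this is optimal up to an absolute factor, and the number of calls is optimal up to a factor depending on $n$ (Proposition \ref{prop.lower}). The theorem concerns high accuracy: when $1/\varepsilon$ and $1/r$ are polynomial in $n$, the additive term dominates the memory. Unlike \eqref{eq.BZJ}, it does not cover the feasibility problem, since an interior point is given. For these reasons it is consistent with the lower bounds quoted above.

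The proof has two main ideas. A monotone operator has no sublevel sets that could guide a change of metric. In Section \ref{s.path} we construct a substitute, a central path of cross-polytopes described by triangular matrices. In the coordinates of such a cross-polytope the operator is bounded near the center, and nearby oracle answers point in all directions. In Section \ref{s.method} we use this last property to recover the triangular matrix from the oracle, so that most of it need not be stored.

Some ingredients have precedents. For subgradient operators our path minimizes an averaged objective minus a log-determinant, as in Gaussian variational approximation \cite{CB} and the computation of inscribed ellipsoids \cite{KT}. Saving memory by recursion over blocks of coordinates, with recomputation, comes from \cite{BZJ}. Inequality \eqref{eq.cert} is an accuracy certificate in the sense of \cite{NOR}.

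\section{Preliminaries}

From now on, a \emph{constant} is a positive number that depends only on $n$ and whose logarithm is at most $n^{O(1)}$ in absolute value. In the estimates below, \emph{bounded} means bounded by a constant. Constants used by the algorithm are taken to be powers of two. The symbol $O(\cdot)$ always hides an absolute factor.

\begin{proposition}\label{prop.max}
The following hold in Euclidean spaces.
\begin{enumerate}
\item Every monotone operator has a maximal monotone extension.
\item Let $A_i$ be finitely many maximal monotone operators and let $L_i$ be linear maps. If some $P$ satisfies $L_iP\in\operatorname{int}\dom A_i$ for all $i$, then $\sum_iL_i^\top A_iL_i$ is maximal monotone.
\item A maximal monotone operator whose domain lies in a ball has a zero.
\end{enumerate}
\end{proposition}
\begin{proof}
See \cite[12.6, 12.43 and 12.44]{RW} and \cite[Corollary 21.25]{BC}.
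\end{proof}

\begin{proposition}\label{prop.ell}
Let $R\ge1\ge\sigma$ be powers of two. Suppose that a subroutine assigns to each dyadic $q\in[-2R,2R]^d$ a rational vector $u(q)$ of at most $L$ bits, with $\|u(q)\|\le1$. In time polynomial in $d$, $L$ and $\log(R/\sigma)$, one can find points $q^1,\dots,q^J$ such that no $z\in[-R,R]^d$ satisfies
\begin{equation}\label{eq.cuts}
\scal{u(q^j)}{q^j-z}\ge\sigma\qquad(1\le j\le J).
\end{equation}
\end{proposition}
\begin{proof}
Run the central-cut ellipsoid method in finite precision \cite[Theorem 3.2.1]{GLS}, starting from a ball containing $[-2R,2R]^d$. Cut with a facet normal if the center $q$ is outside this cube, and with $u(q)$ otherwise. Stop when $u(q)=0$ or when the volume is less than that of a ball of radius $\sigma$. In the first case \eqref{eq.cuts} is impossible. In the second, a point $z$ satisfying \eqref{eq.cuts} would give a ball $\ball(z,\sigma)$ that survives every cut, a contradiction.
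\end{proof}

\begin{lemma}\label{lem.loc}
In the setting of Proposition \ref{prop.ell}, let $\rho\in[\sigma,1]$ be known, and let $P\in[-R,R]^d$ satisfy $\scal{u(q)}{q-P}\ge\sigma$ whenever $\|q-P\|\ge\rho$. Then every coordinate of $P$ can be computed with error at most $2\rho$ in polynomial time.
\end{lemma}
\begin{proof}
Fix $i$ and a dyadic $t\in[-R,R]$. Apply Proposition \ref{prop.ell} in the hyperplane $\{q_i=t\}$, using the components of $u(q)$ parallel to it. The polytope of all $z\in[-R,R]^d$ satisfying \eqref{eq.cuts} then misses the hyperplane. Linear programming tells on which side it lies; if it is empty, report either side. If $|P_i-t|\ge\rho$, then $P$ belongs to the polytope, so the side reported is that of $P$. Bisection with this test maintains an interval within distance $\rho$ of $P_i$. Stop when its length is at most $\rho$.
\end{proof}

We say that $g$ \emph{separates} $Q$ from a set $X$ if $\scal{g}{P-Q}\le0$ for all $P\in X$.

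\begin{lemma}\label{lem.margin}
Let $A$ be monotone and $P\in\dom A$. Suppose that $A$ has a value of norm at most $K$ at every point of $\ball(P^\circ,s)$. For $\theta\in(0,1)$, put $P_\theta=(1-\theta)P+\theta P^\circ$. If $g\in A(Q)$, then
\[
\scal{g}{Q-P_\theta}\ge\theta s\|g\|+(1-\theta)\scal{g}{Q-P}-\theta K\big(\|Q-P^\circ\|+s\big).
\]
If $g$ separates $Q$ from $\dom A$, then $\scal{g}{Q-P_\theta}\ge\theta s\|g\|$.
\end{lemma}
\begin{proof}
Assume $g\ne0$ and let $P'=P^\circ+sg/\|g\|$. Then
\[
\scal{g}{Q-P_\theta}=\theta s\|g\|+(1-\theta)\scal{g}{Q-P}+\theta\scal{g}{Q-P'}.
\]
In the first case, monotonicity gives $\scal{g}{Q-P'}\ge-K\|Q-P'\|$. In the second, the last two terms are nonnegative.
\end{proof}

\section{A central path for the monotone variational inequality problem}\label{s.path}

In this section Assumptions \ref{a.data} and \ref{a.oracle} hold, and $\mu\in(0,1]$ is a parameter called the \emph{level}. Fix a maximal monotone extension $A$ of $F+N_C$, where $N_C$ is the normal cone operator. Its domain is $C$. Indeed, if $y\notin C$ has projection $z$ on $C$, no vector $a$ satisfies $\scal{a-F(z)-t(y-z)}{y-z}\ge0$ for all $t>0$. The operator $A$ is used only in the analysis.

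\subsection{Central frames}

Let $\V=\{\pm e_1,\dots,\pm e_n\}$ and $E_j=\operatorname{span}\{e_1,\dots,e_j\}$, with $E_0=\{0\}$. Let $\pi_j$ be the orthogonal projection onto $E_j$. Denote by $\mathcal P$ the space of pairs formed by a vector of $\re^n$ and an upper triangular $n\times n$ matrix, with the Euclidean norm of all the entries.

A \emph{frame} is a pair $(x,H)\in\mathcal P$ in which $H$ has positive diagonal. Its \emph{vertices} are the points $x+Hv$, $v\in\V$. In this frame, the point $x+H\xi$ has \emph{local coordinates} $\xi$, and the frame $(x+H\xi,HZ)$ has local coordinates $(\xi,Z)$. The two frames are \emph{comparable} if $\xi$, $Z$ and $Z^{-1}$ are bounded. Up to a change of constant, this relation is symmetric and transitive. The \emph{local operator} and the \emph{local answer} at $\xi$ are
\[
\widetilde A(\xi)=\mu^{-1}H^\top A(x+H\xi)\qquad\text{and}\qquad g(\xi)=\mu^{-1}H^\top\mathcal O(x+H\xi).
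\]
The local operator is maximal monotone. The local answer either belongs to $\widetilde A(\xi)$ or separates $\xi$ from $\dom\widetilde A$.

\begin{definition}\label{def.central}
A frame is \emph{$\tau$-central} at level $\mu$ if there are $a_v\in\widetilde A(v)$, $v\in\V$, such that, with $d_i=a_{e_i}-a_{-e_i}$,
\[
\Big\|\sum_{v\in\V}a_v\Big\|\le\tau,\qquad\|\pi_id_i-e_i\|\le\tau\quad(1\le i\le n).
\]
It is \emph{central} if this holds with $\tau=0$. We write $D$ for the matrix with rows $d_i$.
\end{definition}

In particular, the vertices of a $\tau$-central frame lie in $C$. Central frames solve a monotone inclusion. Fix any frame $(x,H)$, with local operator $\widetilde A$. For $(\xi,Z)\in\mathcal P$ with positive diagonal, let
\begin{equation}\label{eq.G}
G(\xi,Z)=\Big\{\Big(\sum_va_v,\ \triu\Big(\sum_va_vv^\top\Big)-\diag(1/Z_{ii})\Big)\ :\ a_v\in\widetilde A(\xi+Zv)\Big\},
\end{equation}
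where $\triu$ takes the upper triangular part, including the diagonal. Elsewhere $G$ is empty.

\begin{lemma}\label{lem.exist}
The operator $G$ is maximal monotone, and $G+\lambda I$ has a zero for every $\lambda\ge0$. If $\Gamma\in G(\xi,Z)$, then $(x+H\xi,HZ)$ is $(\|Z\|\,\|\Gamma\|)$-central. In particular, central frames exist at every level.
\end{lemma}
\begin{proof}
Let $L_v(\xi,Z)=\xi+Zv$, and let $\psi(\xi,Z)=-\sum_i\ln Z_{ii}$, extended by $+\infty$. Then $G=\sum_vL_v^\top\widetilde AL_v+\partial\psi$. Since $C$ is compact and has interior points, Proposition \ref{prop.max} gives the first assertion.

Let $\Gamma=(s,Y)$ arise from vectors $a_v$ in \eqref{eq.G}. In the frame $(x+H\xi,HZ)$ these vectors become $Z^\top a_v$, with sum $Z^\top s$. For $j\le i$ we have $Ze_j\in E_i$, and hence
\[
\scal{a_{e_i}-a_{-e_i}}{Ze_j}=\scal{Ye_i+e_i/Z_{ii}}{Ze_j}=\scal{Z^\top Ye_i+e_i}{e_j}.
\]
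This proves the second assertion.
\end{proof}

\subsection{Estimates along the path}

Monotonicity bounds only the symmetric part of $D$. The triangular condition in Definition \ref{def.central} is what also controls its skew part.

\begin{lemma}\label{lem.bounds}
There are constants $\tau,c\in(0,1)$ such that every $\tau$-central frame has the following properties.
\begin{enumerate}
\item $D=T+\Delta$, where $T$ is upper triangular with unit diagonal, $\|T^{-1}\|\le1/c$ and $\|\Delta\|\le c/2$. For a central frame, $\Delta=0$.
\item $\|a_v\|\le1/c$ for all $v\in\V$, and $\|a\|\le1/c$ whenever $a\in\widetilde A(\xi)$ and $\|\xi\|_1\le3/4$.
\item For each unit vector $w$ there is $v\in\V$ with $\scal{a_v}{w}\ge c$. If $w\in E_j$, there is also $v\in\V\cap E_j$ with $|\scal{a_v}{w}|\ge c$.
\end{enumerate}
\end{lemma}
\begin{proof}
At first we use only $\tau\le1$. The numbers $M_{uv}=\scal{a_u-a_v}{u-v}$, for $u,v\in\V$, are nonnegative. Their sum is $4n\sum_iD_{ii}\le8n^2$, so they are bounded. Moreover,
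\[
M_{u,e_j}-M_{u,-e_j}=\scal{a_{e_j}+a_{-e_j}}{e_j}-2\scal{a_u}{e_j}-\scal{d_j}{u}.
\]
Summing over $u$ shows that the first term on the right is bounded. Therefore
\begin{equation}\label{eq.sym}
2\scal{a_u}{e_j}+\scal{d_j}{u}\quad\text{is bounded for all }u\text{ and }j.
\end{equation}
If $u=\pm e_i$ with $i\le j$, then $|\scal{d_j}{u}|\le2$, so $\scal{a_u}{e_j}$ is bounded. Hence the entries of $D$ above the diagonal are bounded, and so are all its entries. Using \eqref{eq.sym} again, every $a_v$ is bounded. If $a\in\widetilde A(\xi)$ and $\|\xi\|_1\le3/4$, monotonicity gives
\[
\tfrac14\|a\|_\infty\le\max_v\scal{a}{v-\xi}\le\max_v\scal{a_v}{v-\xi},
\]
so $a$ is bounded.

Let $\Delta$ have rows $\pi_id_i-e_i$, and put $T=D-\Delta$. Then $T$ is upper triangular with unit diagonal and bounded entries. By back substitution, $\|T^{-1}\|\le1/c_0$ for a constant $c_0\le1$. Choose $c\le c_0/(16n^2)$ small enough for (ii), and then $\tau\le c/(2\sqrt n)$. This gives (i).

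For a unit vector $w\in E_j$ we have $Tw\in E_j$, so $\|\pi_jDw\|\ge c_0/2$. Thus some $v\in\V\cap E_j$ has $|\scal{a_v}{w}|\ge c_0/(4\sqrt n)\ge4nc$. If this inner product is negative, the other $2n-1$ numbers $\scal{a_u}{w}$ have sum at least $4nc-\tau$, so one of them is at least $c$.
\end{proof}

We fix $\tau$ and $c$ for the rest of the paper.

\begin{lemma}\label{lem.compare}
Let $(x,H)$ be $\tau$-central at level $\mu$.
\begin{enumerate}
\item It is comparable with every central frame at level $\mu$ or $\mu/2$.
\item If $\mu=1$, the local coordinates of all points of $C$ are bounded.
\item The numbers $\|H\|$ and $r\mu\|H^{-1}\|$ are bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $(\xi,Z)$ be the local coordinates of a central frame at level $\nu\mu$, where $\nu\in\{1,1/2\}$. Let $a'_v$ and $T'$ be its vectors and its matrix from Definition \ref{def.central}. Then $b_v=\nu Z^{-\top}a'_v$ belongs to $\widetilde A(\xi+Zv)$, and
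\[
\sum_vb_v=0,\qquad\sum_v\scal{b_v}{Zv}=\nu n.
\]
The matrix $D'$ with rows $b_{e_i}-b_{-e_i}$ equals $\nu T'Z^{-1}$. It is upper triangular with positive diagonal.

The numbers $M_{uv}=\scal{a_u-b_v}{u-\xi-Zv}$ are nonnegative, and
\[
\sum_vM_{uv}=2n\scal{a_u}{u-\xi}+\nu n.
\]
Hence $\scal{a_u}{\xi}\le2/c$ for all $u$, and Lemma \ref{lem.bounds}(iii) gives $\|\xi\|\le2/c^2$. The same identity now shows that every $M_{uv}$ is bounded. Since
\[
M_{e_i,e_j}-M_{e_i,-e_j}-M_{-e_i,e_j}+M_{-e_i,-e_j}=-2\,(DZ+D'^\top)_{ij},
\]
the Frobenius norm of $DZ+D'^\top$ is at most a constant $K$. The matrix $TZ$ is upper triangular, $D'^\top$ is lower triangular, and both have positive diagonal. Their Frobenius inner product is therefore positive, and
\[
\max\{\|TZ\|_F,\|D'\|_F\}\le\|TZ+D'^\top\|_F\le K+\|\Delta Z\|_F\le K+\tfrac12\|TZ\|_F.
\]
It follows that $Z$ and $D'$ are bounded, and so is $Z^{-1}=\nu^{-1}T'^{-1}D'$.

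(ii) If $z=x+H\zeta\in C$, monotonicity gives $\scal{a_v}{\zeta-v}\le\scal{F(z)}{z-x-Hv}\le2$ for all $v$. By Lemma \ref{lem.bounds}, $c\|\zeta\|\le2+1/c$.

(iii) The columns of $H$ have norm at most one. For the inverse, by (i) we may assume that the frame is central. Let $y_v=x+Hv$ and $\alpha_v=\mu H^{-\top}a_v\in A(y_v)$. For $z\in\ball(0,r)$ we have $\scal{\alpha_v}{y_v-z}\ge\scal{F(z)}{y_v-z}\ge-2$. Hence $r\|\alpha_v\|\le\scal{\alpha_v}{y_v}+2$. Since $\sum_v\scal{\alpha_v}{y_v}=n\mu$, we get $r\sum_v\|\alpha_v\|\le5n$. The matrix $\mu DH^{-1}$ has rows $\alpha_{e_i}-\alpha_{-e_i}$, and $\|D^{-1}\|\le1/c$. The claim follows.
\end{proof}

Call a frame \emph{$\alpha$-accurate} if its local coordinates in some $\tau$-central frame are within distance $\alpha$ of $(0,I)$. Fix constants
\[
\theta\le c^2/20,\qquad\eta\le\theta/(40\sqrt n),
\]
and call a frame \emph{good} if it is $\eta$-accurate. In a good frame, the oracle can be made to answer at an acute angle to any prescribed direction.

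\begin{lemma}\label{lem.probe}
There is a constant $\kappa$ such that every good frame satisfies $\|H\|\le\kappa$ and $\|H^{-1}\|\le\kappa/(r\mu)$, and has the following property. For every unit vector $w$ there is $v\in\V$ such that
\begin{equation}\label{eq.probe}
\scal{g(\xi)}{w}\ge4\eta\|g(\xi)\|\quad\text{and}\quad\|g(\xi)\|\ge r/\kappa\qquad\text{whenever }\ \|\xi-(1-\theta)v-w\|\le\eta.
\end{equation}
If $w\in E_j$, then, after possibly replacing $w$ by $-w$, one can take $v\in E_j$.
\end{lemma}
\begin{proof}
The bounds on $H$ follow from Lemma \ref{lem.compare}(iii). Let $(\xi_0,Z)$ be the coordinates of the good frame in the corresponding $\tau$-central one, and work in the latter. Choose $v$ with $\scal{a_v}{w}\ge c$ by Lemma \ref{lem.bounds}(iii), which also accounts for the last sentence of the statement.

The query point has coordinates $q=\xi_0+Z\xi=(1-\theta)v+w+e$, with $\|e\|\le5\eta$. Let $g'$ be the local answer at $q$, so that $g(\xi)=Z^\top g'$. Apply Lemma \ref{lem.margin} with $P=v$, $P^\circ=0$, $s=1/(2\sqrt n)$ and $K=1/c$. Note that $\theta s\ge20\eta$. If the query point lies in $C$, then
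\[
\scal{g'}{q-v}\ge\scal{a_v}{w-\theta v+e}\ge c-2\theta/c,
\]
and therefore
\[
\scal{g'}{w+e}\ge20\eta\|g'\|+(1-\theta)(c-2\theta/c)-4\theta/c\ge20\eta\|g'\|+c/2.
\]
Otherwise $\scal{g'}{w+e}\ge20\eta\|g'\|$. In both cases $\scal{g'}{w}\ge15\eta\|g'\|$. Since $\|g(\xi)-g'\|\le\eta\|g'\|$, the first inequality in \eqref{eq.probe} follows.

For a point of $C$ we also get $\|g'\|\ge c/2$, so $\|g(\xi)\|\ge c/4$. For other points the oracle returns a unit vector, so $\|g(\xi)\|\ge1/(\mu\|H^{-1}\|)$. Enlarging $\kappa$ if necessary gives the second inequality.
\end{proof}

\section{A path-following method with small memory}\label{s.method}

\subsection{The algorithm}

We may assume that $r=2^{-k_1}$ for an integer $k_1$. \emph{Stage} $k\ge0$ has feasible set and level
\[
C_k=C\cap\ball(0,2^kr),\qquad\mu_k=\min\{1,2^{k_1-k}\}.
\]
Thus the set first grows to $C$, and then the level decreases. Each $C_k$ satisfies Assumption \ref{a.data}. Its oracle returns $y/\|y\|$ when $\|y\|>2^kr$, and calls the original oracle otherwise. For all $k\ge k_1$ we use the same extension $A$. The last stage $k_*$ is the first with $\mu_k\le\varepsilon/K_*$, where $K_*\ge1$ is the constant of Proposition \ref{prop.avg}. Hence $k_*\le\ell+n^{O(1)}$.

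We call a number \emph{short} if it is a rational with $n^{O(1)}$ bits, and \emph{long} if it is a dyadic rational with $O(\ell)+n^{O(1)}$ bits. A \emph{code} for a frame $(x,H)$ with long entries consists of $O(n^2/p)$ long numbers, among them the coordinates of $x$, and $n^{O(1)}$ short numbers. It must allow any entry of $H$ to be computed with $n^{O(p)}$ oracle calls and a workspace of $O(n)$ long numbers. In the three propositions below, \emph{within budget} means with $n^{O(p)}$ oracle calls, $O(n^2/p)$ long numbers and $n^{O(1)}$ short numbers.

\begin{algorithm}[H]
\caption{Path following with encoded frames}\label{alg.main}
\begin{algorithmic}
\State \textbf{Initialization:} Take the frame $(x,H)=(0,rI)$.
\For{$k=0,1,\dots,k_*$}
\State Find $(\xi,Z)$ such that $(x+H\xi,HZ)$ is $\eta/4$-accurate for stage $k$ (Proposition \ref{prop.advance}).
\State Round $x+H\xi$, and compute a code for a nearby good frame (Proposition \ref{prop.code}).
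\State Call that frame $(x,H)$, and erase the previous code.
\EndFor
\State Return an average of points of $C$ queried in the last frame (Proposition \ref{prop.avg}).
\end{algorithmic}
\end{algorithm}

The working precision is chosen last. Let $\Lambda=K_0/(r\varepsilon)$, where the constant $K_0$ is sufficiently large in terms of all the other constants. In particular, $\Lambda$ is at least $1/\mu_k$, $\|H\|$ and $\|H^{-1}\|$, for all stages and all good frames. Let $\delta$ be a power of two with $\Lambda^{-b}/2<\delta\le\Lambda^{-b}$, where $b$ is a sufficiently large absolute integer. \emph{Rounding} means rounding to a multiple of $\delta$ by a fixed rule. Oracle answers are rounded when they are read. We call an error \emph{negligible} if it is at most $\delta\Lambda^{O(1)}$, with an exponent independent of $b$. The choice of $b$ makes such errors smaller than any fixed power of $1/\Lambda$ that we need. For example, rounding $x+H\xi$ in Algorithm \ref{alg.main} leaves an $\eta/2$-accurate frame.

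Given access to the entries of $H$, a query point or a local answer can be assembled one coordinate at a time, with negligible error and $O(n)$ long numbers. In a good frame, call a query \emph{successful} for a unit vector $w$ if its local answer $g$ satisfies
\begin{equation}\label{eq.success}
\scal{g}{w}\ge2\eta\|g\|,\qquad\|g\|\ge r/(4\kappa).
\end{equation}
Such a query can be found by trying one point near each $(1-\theta)v+w$ and testing these inequalities with the thresholds $3\eta$ and $r/(2\kappa)$. By Lemma \ref{lem.probe} some point passes, and any point that passes satisfies \eqref{eq.success}. A short approximation of $w$ is enough for this test.

\subsection{Storing a frame}

Written out in full, $H$ occupies about $n^2/2$ long numbers. We replace it by an upper triangular matrix $B$ for which $BH$ and its inverse are bounded, together with a short approximation of $BH$. Row $j$ of $B$ is recovered from one oracle answer, at a point that differs from $x$ only in its first $j$ coordinates.

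\begin{proposition}\label{prop.code}
Let $(x,H)$ be $\eta/2$-accurate for the current stage and have long entries. Suppose that $x$ is stored, and that each entry of $H$ can be computed within budget. Then a code for a good frame $(x,\widehat H)$ can be computed within budget. Neither the size of this code nor the cost of decoding it depends on how $H$ was given.
\end{proposition}

\begin{proof}
\emph{Step 1: the code.} Split $\{1,\dots,n\}$ into consecutive nonempty blocks $I_1,\dots,I_p$ of size at most $\lceil n/p\rceil$. The code consists of the stage number and:
\begin{itemize}
\item the point $x$;
\item the entries $B_{jm}$ of an upper triangular matrix $B$ for which $j$ and $m$ lie in the same block;
\item short dyadic vectors $\zeta^j\in E_j$, $1\le j\le n$, and a short dyadic upper triangular matrix $W$.
\end{itemize}
Write $B_i$ for row $i$ of $B$. By \emph{back substitution} we mean solving equations $\scal{B_i}{z}=\zeta_i$ for the coordinates $z_i$, in decreasing order of $i$, and rounding each coordinate as it is found.

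The rows of $B$ obey the following recursion. Obtain $z\in E_j$ by back substitution from $\scal{B_i}{z}=\zeta^j_i$, $i\le j$, and let $a^j$ be the rounded oracle answer at $y^j=x+z$. For $m\ge j$, obtain $z^{j,m}\in e_m+E_{j-1}$ by back substitution from $\scal{B_i}{z^{j,m}}=0$, $i<j$. These operations use only $B_1,\dots,B_{j-1}$ and $B_{jj}$. Then
\begin{equation}\label{eq.row}
B_{jm}=\operatorname{round}\Big(B_{jj}\frac{\scal{a^j}{z^{j,m}}}{\scal{a^j}{z^{j,j}}}\Big)\qquad(m>j).
\end{equation}
Column $j$ of $\widehat H$ is the vector $z\in E_j$ obtained by back substitution from $Bz=We_j$. Since the oracle repeats its answers, every evaluation of these formulas gives the same result. Step 3 will show that the denominators are nonzero and that all the numbers involved are long.

\emph{Step 2: decoding.} Suppose that we need an entry $B_{jm}$ that is not stored, with $j\in I_t$. Evaluate \eqref{eq.row} in column $m$ for the rows $i\le j$ of $I_t$, in increasing order, and keep the results. Accumulate each inner product one term at a time. For each term, build $y^i$, call the oracle, retain the single coordinate of $a^i$ that is needed, and erase $y^i$. Then compute the needed coordinate of $z^{i,m}$ or $z^{i,i}$ by a separate back substitution.

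In these back substitutions, every entry required from a row of $I_t$ is either stored or among the results kept. An entry from a row of an earlier block $I_{t'}$ is either stored or obtained by a recursive call. When that call is made, the back substitution has computed only coordinates with indices in $I_{t'}\cup\dots\cup I_t$. So the waiting procedure holds $O(|I_{t'}|+\dots+|I_t|)$ long numbers.

Along a chain of nested calls the block index strictly decreases, and each block occurs in at most two of these sums. The total workspace is therefore $O(n)$ long numbers. The recursion has depth at most $p$, and each procedure makes $n^{O(1)}$ recursive calls and oracle calls. Hence an entry of $B$, and so an entry of $\widehat H$, costs $n^{O(p)}$ oracle calls.

\emph{Step 3: encoding.} Choose powers of two $B_{jj}$ with $1\le B_{jj}H_{jj}<2$. We construct the rows in increasing order. Let $N=BH$, with rows $N_i=H^\top B_i$. Once rows $1,\dots,j-1$ are fixed, define $w^{j,m}$, for $m\ge j$, by the exact conditions
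\[
w^{j,m}\in e_m+E_{j-1},\qquad\scal{N_i}{w^{j,m}}=0\quad(i<j).
\]
We maintain the bounds
\begin{equation}\label{eq.ind}
\|w^{i,m}\|\le\eta^{1-i}\quad(i\le j,\ m\ge i),\qquad|N_{im}|\le2\eta^{-n}\quad(i<j),
\end{equation}
which are trivial for $j=1$.

Assume \eqref{eq.ind}. The leading $j\times j$ block $N_{[j]}$ of $N$ is already determined. It is bounded, and so is its inverse, whose columns are $w^{i,i}/N_{ii}$, $i\le j$. Thus the rows $B_1,\dots,B_{j-1}$, the leading block of $B$ and the inverse of that block have norm $\Lambda^{O(1)}$. Back substitution leaves a residual of at most $\delta B_{ii}$ in equation $i$. Its output therefore consists of long numbers and differs negligibly from the exact solution.

Let $w=w^{j,j}/\|w^{j,j}\|\in E_j$. For each $v\in\V\cap E_j$ and each sign, take as a candidate for $\zeta^j$ a short dyadic approximation of $N_{[j]}((1-\theta)v\pm w)$. It can be computed from a short approximation of $N_{[j]}$. Since $N_{[j]}$ and its inverse are bounded, constant precision puts the local coordinates of the resulting point $y^j$ within $\eta$ of $(1-\theta)v\pm w$. By Lemma \ref{lem.probe}, we can select a candidate that is successful for $w$ or $-w$. Let $g$ be its exact local answer. Define row $j$ by \eqref{eq.row}, and store the entries that lie in its block.

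To estimate this row, evaluate \eqref{eq.row} without rounding, keeping the same point $y^j$ and the same earlier rows. Call the result $\overline B_j$. In this evaluation $z^{j,j}=Hw^{j,j}/H_{jj}$, so by \eqref{eq.success} the denominator has absolute value
\[
\mu\,|\scal{g}{w^{j,j}}|/H_{jj}\ge1/\Lambda .
\]
Hence $B_j-\overline B_j$ is negligible. Since we compare with the exact row built from the \emph{computed} earlier rows, the exponent in this error does not grow with $j$.

The exact vectors $z^{j,m}$, $m\ge j$, span the common kernel of $B_1,\dots,B_{j-1}$. On this kernel, $\overline B_j$ is by construction a multiple of $\mathcal O(y^j)$. The kernel contains every $Hw^{j,m}$, and $H^\top\overline B_j$ vanishes on $E_{j-1}$. Therefore, up to a negligible error, $N_{jm}/N_{jj}$ equals
\[
\frac{\scal{g}{w^{j,m}}}{\scal{g}{w^{j,j}}},\qquad\text{which has absolute value at most}\quad\frac{\|w^{j,m}\|}{2\eta\|w^{j,j}\|}.
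\]
This gives the bound on $N_{jm}$ in \eqref{eq.ind}. Since $w^{j+1,m}=w^{j,m}-(N_{jm}/N_{jj})w^{j,j}$ for $m>j$, it also gives
\[
\|w^{j+1,m}\|\le\Big(1+\frac1{2\eta}\Big)\|w^{j,m}\|+1\le\frac1\eta\|w^{j,m}\|.
\]
The induction is complete.

Now $N$ and $N^{-1}$ are bounded. Let $W$ be a short dyadic approximation of $N$. The matrix $H^{-1}\widehat H$ differs negligibly from $N^{-1}W$, so constant precision gives $\|H^{-1}\widehat H-I\|_F\le\eta/4$. Then $(x,\widehat H)$ is good. The construction evaluates entries of $B$ and $H$ a total of $n^{O(1)}$ times. Besides the code and the memory for these evaluations, it keeps $O(n)$ long numbers and $n^{O(1)}$ short ones.
\end{proof}

\subsection{Convergence analysis}

\begin{lemma}\label{lem.stage}
Let $(x,H)$ be good for stage $k-1$, or equal to $(0,rI)$ if $k=0$. Then it is comparable with every central frame of stage $k$.
\end{lemma}
\begin{proof}
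For $k>k_1$ this follows from Lemma \ref{lem.compare}(i). For $k\le k_1$ the level is one, and the vertices of both frames lie in $C_k$, after we replace $(x,H)$ by the corresponding $\tau$-central frame if $k\ge1$. It suffices to show that $C_k$ has bounded coordinates in both frames. For the central frame of stage $k$, use Lemma \ref{lem.compare}(ii). For $(0,rI)$, note that $C_0=\ball(0,r)$. For the $\tau$-central frame of stage $k-1$, use Lemma \ref{lem.compare}(ii) together with $0\in C_{k-1}$ and $C_k\subset2C_{k-1}$.
\end{proof}

The next frame is thus at bounded distance in the current coordinates. We only need it to constant precision, so the search for it can use short numbers.

\begin{proposition}\label{prop.advance}
Given a code for a frame $(x,H)$ as in Lemma \ref{lem.stage}, one can compute within budget a short dyadic pair $(\xi,Z)$ such that $(x+H\xi,HZ)$ is $\eta/4$-accurate for stage $k$.
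\end{proposition}
\begin{proof}
Let $G$ be the operator \eqref{eq.G} of stage $k$, in the coordinates of $(x,H)$. By Lemmas \ref{lem.exist} and \ref{lem.stage}, it has a zero $P^*$ with $\|P^*\|\le K$, for a constant $K$. Fix a constant $\lambda\le\tau/K^2$, and let $\bar P=(\bar\xi,\bar Z)$ be the zero of $G_\lambda=G+\lambda I$. Monotonicity gives $\scal{\bar P}{P^*-\bar P}\ge0$, so $\|\bar P\|\le K$. Since $-\lambda\bar P\in G(\bar P)$, Lemma \ref{lem.exist} shows that $\bar P$ describes a $\tau$-central frame. By Lemmas \ref{lem.compare}(i) and \ref{lem.stage}, this frame is comparable with $(x,H)$. In particular, $\bar Z^{-1}$ is bounded.

Let $P^\circ=(\bar\xi,\bar Z/2)$. For a small constant $s$, the frames in $\ball(P^\circ,s)$ have diagonal entries bounded below by a constant. Their vertices have $\ell_1$-norm at most $3/4$ in the coordinates of the frame $\bar P$. By Lemma \ref{lem.bounds}(ii), this ball lies in $\dom G_\lambda$, and $G_\lambda$ is bounded on it by a constant $K'$.

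For $Q=(\xi,Z)\in\mathcal P$ define $\Gamma(Q)$ as follows.
\begin{itemize}
\item If some $Z_{ii}\le0$, take $\Gamma(Q)=(0,-e_ie_i^\top)$.
\item Otherwise, if some vertex $x+H(\xi+Zv)$ is outside $C_k$, take $\Gamma(Q)=(g,\triu(gv^\top))$, where $g$ is its local answer.
\item Otherwise, insert the $2n$ local answers in \eqref{eq.G} and add $\lambda Q$.
\end{itemize}
In the first two cases $\Gamma(Q)$ separates $Q$ from $\dom G_\lambda$, and has norm at least $1/\Lambda$. In the third, $\Gamma(Q)\in G_\lambda(Q)$, and so
\begin{equation}\label{eq.strong}
\scal{\Gamma(Q)}{Q-\bar P}\ge\lambda\|Q-\bar P\|^2.
\end{equation}

Let $\rho\le1$ be a constant, to be fixed below. Choose a constant $\vartheta\in(0,1)$ so small that $\vartheta K\le\rho/2$ and
\[
(1-\vartheta)\lambda t^2\ge\vartheta K'(t+K+s)\qquad\text{for all }t\ge\rho/2.
\]
Put $P=(1-\vartheta)\bar P+\vartheta P^\circ$. If $\|Q-P\|\ge\rho$, then $\|Q-\bar P\|\ge\rho/2$. In all three cases, Lemma \ref{lem.margin} and \eqref{eq.strong} then give
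\[
\scal{\Gamma(Q)}{Q-P}\ge\vartheta s\|\Gamma(Q)\|,\qquad\|\Gamma(Q)\|\ge1/\Lambda.
\]

For a bounded short dyadic $Q$, each entry of $\Gamma(Q)$ can be computed within budget, with negligible error. We go through the entries twice. The first pass computes the norm. The second stores a short approximation $u(Q)$ of $\Gamma(Q)/\|\Gamma(Q)\|$, with $\|u(Q)\|\le1$; we take $u(Q)=0$ if the computed norm is zero. Constant precision ensures that $\scal{u(Q)}{Q-P}\ge\vartheta s/2$ whenever $\|Q-P\|\ge\rho$.

Apply Lemma \ref{lem.loc} in dimension $d=\dim\mathcal P$, with constants $R\ge K$ and $\sigma\le\min\{\rho,\vartheta s/2\}$. It uses $n^{O(1)}$ evaluations of $u$ and $n^{O(1)}$ bits, and returns a short dyadic $Q$ with $\|Q-\bar P\|\le3\rho\sqrt d$. The coordinates of $Q$ in the frame $\bar P$ are within $3\rho\sqrt d\,\|\bar Z^{-1}\|$ of $(0,I)$. We fix $\rho$ so that this is at most $\eta/4$.
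\end{proof}

The center of a good frame is known only to constant precision in local coordinates, which does not by itself bound its gap. The last step cancels oracle answers against each other to high precision.

\begin{proposition}\label{prop.avg}
There is a constant $K_*$, independent of $K_0$, with the following property. Given a code for a good frame of a stage $k_1\le k\le k_*$, one can compute a convex combination $\bar x$ of points of $C$ that satisfies \eqref{eq.cert} with $K_*\mu_k$ in place of $\varepsilon$. This takes $O(\log\Lambda)$ steps, each within budget and all using the same memory.
\end{proposition}
\begin{proof}
We first collect answers whose directions surround the origin. For a short vector $q$ with $\|q\|\ge1$, find a successful query for $q/\|q\|$, with short dyadic local coordinates. Let $u(q)$ be a short approximation of its normalized local answer, with norm at most one and error at most $\eta/(8\sqrt n)$. Then $\scal{u(q)}{q}\ge3\eta/2$.

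Apply Proposition \ref{prop.ell}, with $R=1$ and $\sigma=\eta/2$, in each of the $2n$ hyperplanes $\{q_i=\pm1\}$. This produces $n^{O(1)}$ successful queries, with local coordinates $\xi^j$, local answers $g^j$ and short directions $u^j=u(q^j)$. We store the $\xi^j$ and the $u^j$; note that $\|\xi^j\|\le3$. For every $z$ with $\|z\|_\infty=1$, some $j$ has $\scal{u^j}{q^j-z}<\eta/2$, and hence $\scal{u^j}{z}>\eta$. Thus the convex hull of the $u^j$ contains $\ball(0,\eta/\sqrt n)$.

Add the point $\xi^0=0$, with local answer $g^0$. By Lemma \ref{lem.bounds}(ii), the center $x$ lies in $C$ and $g^0$ is bounded. Start with the weights $\beta_0=1$ and $\beta_j=0$ for $j\ge1$, and let $S=\sum_j\beta_jg^j$. While $\|S\|>1/\Lambda$, perform the following step. Approximate $-S/\|S\|$ within $1/8$ by a short vector in the unit ball. By linear programming, write this vector as $\sum_{j\ge1}t_ju^j$, with $t_j\ge0$ and $\sum_jt_j\le\sqrt n/\eta$. Increase each $\beta_j$, $j\ge1$, by a rounded value of $t_j\|S\|/\|g^j\|$.

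The new value of $S$ has norm at most $\|S\|/4$ plus a negligible error, hence at most $\|S\|/2$. Meanwhile $\sum_j\beta_j\|g^j\|$ grows by at most $2\sqrt n\|S\|/\eta$. So there are $O(\log\Lambda)$ steps, and at the end $\sum_j\beta_j\|g^j\|$ is bounded independently of $K_0$.

Let $y^j=x+H\xi^j$, and let $\mathcal J$ be the set of indices with $y^j\in C$. The weights are not stored. We query the points one at a time and update only $S$, $\sum_{\mathcal J}\beta_j$ and $\sum_{\mathcal J}\beta_jy^j$. The last two are kept exactly. The computed value of $S$ has negligible error, so its exact final value has norm at most $2/\Lambda$.

Every $z=x+H\zeta\in C$ has $\|\zeta\|\le2\Lambda$. Therefore
\[
\sum_j\beta_j\scal{g^j}{\xi^j-\zeta}\le3\sum_j\beta_j\|g^j\|+4\le K_*
\]
for a constant $K_*$ independent of $K_0$. The terms with $j\notin\mathcal J$ are nonnegative, because those answers are separating. For $j\in\mathcal J$ we have $\mu_k\scal{g^j}{\xi^j-\zeta}=\scal{F(y^j)}{y^j-z}$. Since $\sum_{\mathcal J}\beta_j\ge1$, the weights $\omega_j=\beta_j/\sum_{\mathcal J}\beta_i$, $j\in\mathcal J$, have the required property.
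\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
By Propositions \ref{prop.advance} and \ref{prop.code}, each pass of Algorithm \ref{alg.main} ends with a code for a good frame of the current stage. The constants are the same in all stages. At most two codes are present at once, and decoding the new one does not use the old one. Hence the memory consists of $O(n^2/p)$ long numbers and $n^{O(1)}$ short numbers, that is, $O(n^2\ell/p)+n^{O(1)}$ bits.

There are $\ell+n^{O(1)}$ stages and $O(\ell)+n^{O(1)}$ final steps, each costing $n^{O(p)}$ oracle calls. Proposition \ref{prop.avg} gives \eqref{eq.cert}. Finally, monotonicity gives $\scal{F(z)}{y^j-z}\le\scal{F(y^j)}{y^j-z}$ for all $z\in C$, so $\gap(\bar x)\le\varepsilon$.
\end{proof}

The lower bounds mentioned in the introduction follow from standard counting arguments; compare \cite{WS}.

\begin{proposition}\label{prop.lower}
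Let $C=\ball(0,1)$. A deterministic algorithm that returns a point of $C$ with gap at most $\varepsilon$, for every $F$ satisfying Assumption \ref{a.data}, needs at least $\frac n2\log\frac1{8\varepsilon}$ bits of memory and, in the worst case, at least $\log\frac1{2\varepsilon}$ oracle calls.
\end{proposition}
\begin{proof}
For $F(y)=(y-s)/2$ with $s\in C$, the choice $z=(x+s)/2$ gives $\gap(x)\ge\|x-s\|^2/8$. So the balls of radius $\sqrt{8\varepsilon}$ around the possible outputs cover $C$, and there are at least $(8\varepsilon)^{-n/2}$ final states.

For $t\in[-1/2,1/2]$, let $F(y)=e_1$ if $y_1\ge t$ and $F(y)=-e_1$ otherwise. Then $\gap(x)\ge|x_1-t|$. With the separating vector $y/\|y\|$, each query has at most two possible answers. Thus $k$ calls allow at most $2^k$ outputs, and $2^k\cdot2\varepsilon\ge1$.
\end{proof}

\subsection{Algorithm \ref{alg.main} for sublevel sets and particular operators}

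Consider the setting of \cite{BBILS}, in which $C=\bigcap_{i=1}^m\{y:\varphi_i(y)\le0\}$ with convex $\varphi_i:\re^n\to\re$ and a known Slater point. Suppose that $C$ is compact. After a translation and a scaling, the Slater point is $0$ and $C\subset\ball(0,1)$. If $L$ is a Lipschitz bound for $\varphi=\max_i\varphi_i$ on the unit ball, we may take $r=\min\{1/2,-\varphi(0)/L\}$.

For $y\notin C$, the oracle may return a normalized subgradient of a violated constraint, chosen by a fixed rule. It may instead use the circumcenter step of \cite{BBILS}, which moves in the direction $-\sum_iv_i$, where $v_i$ is the difference between $y$ and its projection onto the $i$th separating halfspace. Indeed, $\scal{\sum_iv_i}{z-y}\le-\sum_i\|v_i\|^2<0$ for all $z\in C$. The bounds of Theorem \ref{thm.main} do not depend on $m$.

\begin{corollary}
Let $n\ge2$ and $1\le p\le n$. Suppose that Assumptions \ref{a.data} and \ref{a.oracle} hold and that $F$ is continuous on $C$. One can generate a sequence $\{x^k\}\subset C$ that converges to the solution of $\VIP(F,C)$ of least norm and satisfies $\gap(x^k)\le4\cdot2^{-2^k}$. Computing $x^1,\dots,x^k$ in turn takes $n^{O(p)}(2^k+k\log(1/r))$ oracle calls and $O(\frac{n^2}p(2^k+\log(1/r)))+n^{O(1)}$ bits.
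\end{corollary}
\begin{proof}
We use Tikhonov regularization. Let $\nu=2^{-2^k}$, and obtain $x^k$ from Theorem \ref{thm.main}, applied to $F_\nu=(F+\nu I)/2$ with accuracy $\nu^2$. Its gap for $F$ is at most $2\nu^2+2\nu\le4\nu$. Let $x_\nu$ solve $\VIP(F_\nu,C)$. At $z=(x^k+x_\nu)/2$, strong monotonicity gives
\[
\nu^2\ge\scal{F_\nu(z)}{z-x_\nu}\ge\tfrac\nu8\|x^k-x_\nu\|^2,
\]
so $\|x^k-x_\nu\|\to0$. For every solution $x^*$ of $\VIP(F,C)$, monotonicity gives $\scal{x_\nu}{x^*-x_\nu}\ge0$, and hence $\|x_\nu\|\le\|x^*\|$. By continuity, all cluster points of $x_\nu$ as $\nu\to0$ are solutions. Since the solution set is convex, $x_\nu$ converges to its element of least norm.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{thm.main}, its output $\bar x$ has the following properties.
\begin{enumerate}
\item If $F$ selects subgradients of a convex function $f$ on $C$, then $f(\bar x)\le\inf_Cf+\varepsilon$.
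\item If $C=X\times Y$ and $F$ is a selection of $(\partial_x\Phi,\partial_y(-\Phi))$ for a convex-concave function $\Phi$, then the duality gap at $\bar x$ is at most $\varepsilon$.
\item If $F=(I-T)/2$ for a nonexpansive map $T:C\to C$, then $\|\bar x-T\bar x\|\le4\sqrt\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
Items (i) and (ii) follow from \eqref{eq.cert}, the subgradient inequality and Jensen's inequality. For (iii), take $z=\bar x-(\bar x-T\bar x)/4\in C$. Since $F$ is $1$-Lipschitz, $\varepsilon\ge\scal{F(z)}{\bar x-z}\ge\|\bar x-T\bar x\|^2/16$.
\end{proof}

\section{Concluding remarks}

For a bounded monotone operator on a convex body with a known interior ball, values of the operator and repeatable separating halfspaces give linear convergence of the gap with asymptotically optimal memory. In fixed dimension, the sublinear rates of direct methods are therefore not forced by their small storage or by the absence of exact projections.

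Algorithm \ref{alg.main} establishes a complexity bound, and we do not propose it as a practical replacement for the methods of \cite{BBILS}. At the smallest memory, its number of calls carries the factor $n^{O(n)}$. Apart from polynomial factors, this comes entirely from the recursion in Step 2 of Proposition \ref{prop.code}. We do not know whether $O(n\ell)+n^{O(1)}$ bits and $n^{O(1)}\ell$ calls can be achieved together. Nor do we know whether the same bounds hold when the oracle may change its answer at a repeated query.

\end{document}
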